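# The Price of Counterexamples in Collusion-Free Teaching

Claude

*Autonomous unpublished manuscript*

## Abstract

The no-clash teaching dimension (NCTD) is the optimal complexity of collusion-free batch teaching. A learner attaining it may remain undecided until the teacher has finished. In the learning-with-equivalence-queries (LwEQ) paradigm, the learner must propose a hypothesis in every round, and the teacher may only refute it. We ask what this requirement costs. Kumar, Chen, and Singla (2021) state that it costs nothing; we show that their identity fails at every positive value of NCTD. The true price depends on whether the learner may have ties. Without ties it is as large as possible: there are classes of size $n$ with NCTD equal to 1 that require $(1-o(1))\log_2 n$ best-case counterexamples. Tie-free learners can nevertheless be unboundedly better than global rankings, so they define a new teaching dimension. With ties between just two hypotheses, broken by an adversary, we prove that every finite class has a collusion-free batch learner that can be taught with $O(\mathrm{NCTD})$ counterexamples. This is optimal up to a constant factor for every class.

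## 1 Introduction

In machine teaching, a helpful teacher selects labeled examples that lead a learner to a target hypothesis. To exclude coding tricks, the learner is usually required to be *collusion-free*: once it has settled on a hypothesis, further examples consistent with that hypothesis must not change its mind [2]. For batch learners, which see an unordered set of examples, the optimal complexity in the learning-from-samples (LfS) paradigm is NCTD [3]. It can be far below the recursive teaching dimension (RTD), which corresponds to learners with a fixed global ranking [4, 5, 6].

Kumar, Chen, and Singla [1] brought these learners into the LwEQ paradigm. Here every example must be a counterexample to the learner's current query, and the resulting complexity is called LwEQ-TD. Their Theorem 5, Eq. (18), states that LwEQ-TD equals NCTD for collusion-free learners whose ranking depends on the version space.

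Their argument uses a unique preferred hypothesis at every intermediate step. The learners that attain NCTD need not have one, since they may tie all consistent hypotheses until a teaching set is complete [7]. This is harmless in the LfS paradigm. In the LwEQ paradigm, a tie can be broken in favor of a query that agrees with the whole teaching set, and then none of its examples may be given. This leads to the question of our paper:

*How many more examples does a collusion-free learner need when it must make a guess in every round, and does it matter whether it has to commit to that guess?*

Our main results are as follows (see also Table 1):

I. The identity between LwEQ-TD and NCTD fails for every positive value of NCTD. When NCTD is 1, the worst-case cost is exactly 2. (see Section 3)

II. For *decisive* learners, which have no ties, the cost can be $(1-o(1))\log_2|\mathcal H|$ although NCTD is 1. It can also be at most 2 while RTD is arbitrarily large. (see Section 4)

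III. For batch learners that may tie two hypotheses, the cost is $\Theta(\mathrm{NCTD}(\mathcal H))$ for every class $\mathcal H$, with absolute constants. (see Section 5)

| Collusion-free learners | LfS paradigm | LwEQ paradigm |
|---|---|---|
| Global rankings | RTD [5] | RTD [1] |
| Decisive | same as LwEQ | unboundedly far from both NCTD and RTD (**Theorems 2, 3**) |
| Version space, with ties | NCTD [7] | can exceed NCTD; at most 2 if NCTD is 1 (**Theorem 1**) |
| Batch, with ties | NCTD [3] | $\Theta(\mathrm{NCTD})$ (**Theorem 4**) |

Table 1: Teaching complexity for increasingly rich families of learners.

### 1.1 Background and Related Work

**Batch teaching.** Every finite class satisfies $\mathrm{NCTD}\le\mathrm{RTD}\le\log_2|\mathcal H|$, and RTD is at most quadratic in the VC dimension [8]. A recent preprint reports that neither RTD nor NCTD is linear in the VC dimension [9]. Simon [6] used random tournaments to obtain classes with NCTD equal to 1 and logarithmic RTD; Theorem 2 builds on his construction. Without Eq. (18) of [1], the best upper bound we know for teaching a collusion-free batch learner by counterexamples is RTD, which is not bounded by any function of NCTD. Sequential learners, which remember their previous hypothesis [7], are outside our scope.

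**Equivalence queries.** Random counterexamples allow exact learning with $O(\log|\mathcal H|)$ expected queries [10], and even with a number linear in the Littlestone dimension [11]. Braverman et al. [12] extend the latter bound to symmetric teachers by a minimax argument, which we also use in Lemma 3. These results impose no collusion-freeness.

**Stable choices.** The condition satisfied by a decisive learner resembles the locality axiom of violator spaces [13] and the stability of compression schemes [14]. Stable compression schemes have recently been separated from schemes that follow a fixed order; see [15] and the references there. Such schemes must compress all realizable samples, whereas teaching concerns only complete hypotheses. The proof of Theorem 2 uses the classical fact that consistent choices from all pairs and triples come from a linear order [16].

## 2 Problem Setup

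**Teaching framework.** Let $\mathcal X$ be finite and $\mathcal H\subseteq\{0,1\}^{\mathcal X}$, with $|\mathcal H|\ge2$. For a set $Z$ of labeled examples, $\mathcal H(Z)$ denotes the hypotheses consistent with $Z$. If it is nonempty, we call $Z$ a *sample* and $\mathcal H(Z)$ a *version space*. We write $g\triangle h$ for the set of instances on which $g$ and $h$ differ.

A *non-clashing map* $T$ assigns to each $h$ a sample $T(h)$ consistent with $h$, called its *key*, so that no distinct $g,h$ are both consistent with $T(g)\cup T(h)$. $\mathrm{NCTD}(\mathcal H)$ is the least possible value of $\max_h|T(h)|$. $\mathrm{RTD}(\mathcal H)$ is the least $k$ such that every nonempty subclass has a member that is singled out within the subclass by at most $k$ examples.

**Learner models.** A *batch learner* $\ell$ maps each sample $Z$ to a nonempty set $\ell(Z)\subseteq\mathcal H(Z)$ of top-ranked hypotheses. As in Definition 5.1 of [1], it is *collusion-free* if

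$$\ell(Z)=\{h\},\quad Z\subseteq Z',\quad h\in\mathcal H(Z')\quad\Longrightarrow\quad \ell(Z')=\{h\}.\tag{1}$$

We consider three families:

- $\Sigma^{\mathrm{CF}}_{\mathrm{batch}}$ contains all collusion-free batch learners.
- $\Sigma^{\mathrm{CF}}_{\mathrm{gvs}}$ contains those for which $\ell(Z)$ depends only on $\mathcal H(Z)$. This is the family in Eq. (18) of [1].
- $\Sigma^{\mathrm{CF}}_{\mathrm{dec}}$ contains the *decisive* ones, for which $|\ell(Z)|=1$ for every $Z$.

**Complexity of teaching.** In each round an adversary selects a query from $\ell(Z)$, and the teacher adds a counterexample to $Z$. For a target $h^*$, set $D_\ell(Z,h^*)=0$ if $\ell(Z)=\{h^*\}$, and otherwise

$$D_\ell(Z,h^*)=1+\max_{q\in\ell(Z)\setminus\{h^*\}}\ \min_{x\in q\triangle h^*}D_\ell\big(Z\cup\{(x,h^*(x))\},h^*\big).\tag{2}$$

This is Eq. (3) of [1], with the target left out of the maximum because it has no counterexample. Define

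$$\text{LwEQ-TD}_{\mathcal H}(\Sigma)=\min_{\ell\in\Sigma}\max_{h^*\in\mathcal H}D_\ell(\emptyset,h^*).$$

**Proposition 1.** *For a decisive collusion-free learner, $D_\ell(\emptyset,h)=\min\{|Z|:\ell(Z)=\{h\}\}$. For every class,*

$$\mathrm{NCTD}(\mathcal H)\le\text{LwEQ-TD}_{\mathcal H}(\Sigma^{\mathrm{CF}}_{\mathrm{batch}})\le\text{LwEQ-TD}_{\mathcal H}(\Sigma^{\mathrm{CF}}_{\mathrm{gvs}})\le\text{LwEQ-TD}_{\mathcal H}(\Sigma^{\mathrm{CF}}_{\mathrm{dec}})\le\mathrm{RTD}(\mathcal H).$$

The first assertion is what the argument in [1] establishes.

## 3 LwEQ-TD Differs from NCTD

**Theorem 1.**

*(a) For every $k\ge1$, the class $\mathcal H=\{0,1\}^{2k}$ has $\mathrm{NCTD}(\mathcal H)=k$ and $\text{LwEQ-TD}_{\mathcal H}(\Sigma^{\mathrm{CF}}_{\mathrm{batch}})\ge k+1$.*

*(b) Every class with $\mathrm{NCTD}(\mathcal H)=1$ has $\text{LwEQ-TD}_{\mathcal H}(\Sigma^{\mathrm{CF}}_{\mathrm{gvs}})\le2$.*

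By Proposition 1, part (a) refutes Eq. (18) of [1]. The case $k=1$ can be seen directly. The first query has only two possible counterexamples, so one round cannot lead to all three remaining targets. Part (b) adapts Landau's proof that every tournament has a king [17]: when the target's key is unavailable, the teacher first teaches another hypothesis that violates it. Proofs are in Appendix B.

## 4 The Query Complexity of Decisive Learners

### 4.1 Separation from NCTD

One might hope to recover the identity by breaking ties carefully in advance. This fails by the largest possible margin, given the upper bound $\log_2|\mathcal H|$.

**Theorem 2.** *For every sufficiently large $n$, there is a class of $n$ hypotheses with $\mathrm{NCTD}(\mathcal H)=1$ and*

$$\text{LwEQ-TD}_{\mathcal H}(\Sigma^{\mathrm{CF}}_{\mathrm{dec}})\ge\lfloor\log_2n-2\log_2\log_2n\rfloor.$$

In the class of a random tournament, every pair and every triple of hypotheses is a version space. This forces each decisive collusion-free learner to follow a global ranking. By Theorem 1(b), allowing ties reduces the cost on the same class to at most 2.

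### 4.2 Separation from RTD

The obstruction in Theorem 2 is a shortage of hypotheses to commit to while waiting for a key. Supplying such hypotheses removes it.

Say that $\mathcal H'$ *extends* $\mathcal H$ if it is obtained by first adding instances, each of which equals an old instance or its negation on $\mathcal H$, and then adding hypotheses. An extension cannot decrease NCTD or RTD: the first operation preserves both, and both are monotone in the class.

**Theorem 3.** *Every class $\mathcal H$ has a finite extension $\mathcal H'$ with*

$$\text{LwEQ-TD}_{\mathcal H'}(\Sigma^{\mathrm{CF}}_{\mathrm{dec}})\le\max\{2,\mathrm{NCTD}(\mathcal H)\}.$$

*In particular, there are classes of arbitrarily large RTD on which a decisive collusion-free learner needs at most two counterexamples.*

Thus, whenever $\mathrm{NCTD}(\mathcal H)\ge2$, it is exactly the least decisive complexity of an extension of $\mathcal H$. The construction adds intersections of hypotheses, each tagged by two new instances that make it easy to teach. Proofs of both theorems are in Appendix C.

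## 5 The Query Complexity of Learners with Ties

Our main upper bound leaves the class unchanged.

**Theorem 4.** *There is an absolute constant $C$ such that every finite class satisfies*

$$\mathrm{NCTD}(\mathcal H)\le\text{LwEQ-TD}_{\mathcal H}(\Sigma^{\mathrm{CF}}_{\mathrm{batch}})\le C\cdot\mathrm{NCTD}(\mathcal H).$$

*The upper bound is attained by a learner with $|\ell(Z)|\le2$ for every $Z$.*

Let $k=\mathrm{NCTD}(\mathcal H)$. A suitably random query lets the teacher give part of the target's key with constant probability. Fixing the randomness by a union bound over targets would cost $\log|\mathcal H|$, which we avoid by treating two situations separately.

If an unhelpful query is far from the target, the teacher has many counterexamples and can choose one after which the next query is helpful. A set-pair inequality and the Lovász local lemma make this possible for all targets at once.

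Each query is unhelpful for only $2^{O(k)}$ nearby targets, and we handle these by a weight argument. Adversarial ties threaten to cancel its progress exactly, since each of two tied queries may be unhelpful for half of the weight. The loss is avoided because, a constant fraction of the time, one counterexample refutes both. The proof is in Appendix D.

## 6 Concluding Discussions

Restricting the teacher to counterexamples costs a constant factor for collusion-free batch learners that may have ties. It can cost a factor of $(1-o(1))\log_2|\mathcal H|$ for those that must commit in every round.

Two questions remain open. First, the best constant in Theorem 4 is at least 2, while our proof gives $C\le2\cdot10^5$; we have not tried to optimize it. Second, the learner in Theorem 4 commits on the basis of the version space alone, but its tied pairs depend on the sample. For $\mathrm{NCTD}\ge2$ we do not know whether the same bound holds in the smaller family $\Sigma^{\mathrm{CF}}_{\mathrm{gvs}}$ under adversarial tie-breaking. With a suitable random tie-breaking rule, that family achieves $2\cdot\mathrm{NCTD}$ in expectation (Remark 2).

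## A List of Appendices

- Appendix B introduces common notation and proves Proposition 1 and Theorem 1.
- Appendix C proves Theorems 2 and 3.
- Appendix D proves Theorem 4.

## B LwEQ-TD Differs from NCTD (Sections 2 and 3)

### B.1 Useful Queries and Certification

Fix a non-clashing map $T$. For distinct $q,h$, call $q$ *useful* for $h$ if $q$ is inconsistent with $T(h)$, and *idle* for $h$ otherwise. A hypothesis is neither useful nor idle for itself. Non-clashing means that no two hypotheses are idle for each other. If a query is useful for the target, the teacher can answer with a new example from the target's key. We call this a *key step*.

A sample $Z$, or its version space $V=\mathcal H(Z)$, *certifies* $g$ if $g\in V\subseteq\mathcal H(T(g))$.

**Lemma 1.** *If $V$ certifies $g$, then $g$ is useful for every other member of $V$, no other hypothesis is certified by $V$, and every version space $V'$ with $g\in V'\subseteq V$ certifies $g$. If $V$ certifies nothing, then each member of $V$ has a useful hypothesis in $V$; in particular $|V|\ge2$.*

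*Proof.* If $V$ certifies $g$, every other $h\in V$ is idle for $g$. Hence $g$ is useful for $h$, and $h$ is not certified. The other assertions follow from the definition. □

### B.2 Proof of Proposition 1

Let $\ell$ be decisive and collusion-free, with $\ell(Z)=\{h\}$. Suppose the current sample is a subset of $Z$ and the query is $q\ne h$. Then $q$ is inconsistent with $Z$, since otherwise Eq. (1) would give $\ell(Z)=\{q\}$. The teacher can therefore always answer from $Z$, and $D_\ell(\emptyset,h)\le|Z|$. Conversely, every run ends at a sample on which $\ell$ outputs $\{h\}$. This proves the first assertion.

For a decisive learner, $\mathcal H(Z)=\mathcal H(Z')$ implies $\ell(Z)=\ell(Z\cup Z')=\ell(Z')$. Thus $\Sigma^{\mathrm{CF}}_{\mathrm{dec}}\subseteq\Sigma^{\mathrm{CF}}_{\mathrm{gvs}}\subseteq\Sigma^{\mathrm{CF}}_{\mathrm{batch}}$, which gives the middle inequalities.

For the last inequality, repeatedly remove a hypothesis that can be singled out among the remaining ones by at most $\mathrm{RTD}(\mathcal H)$ examples. Let the learner choose the consistent hypothesis that was removed last. It is decisive and collusion-free, and the first assertion applies.

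Finally, take any collusion-free learner and let $Z_h$ be the final sample of a run with target $h$ and an optimal teacher. If $g,h$ are both consistent with $Z_g\cup Z_h$, then $\{g\}=\ell(Z_g\cup Z_h)=\{h\}$. So $h\mapsto Z_h$ is non-clashing. □

**Remark 1.** For decisive learners, it makes no difference if Eq. (1) is imposed only at samples $Z$ reachable by counterexamples. Given any sample $Y$, answer queries from $Y$ for as long as possible. This reaches some $Z\subseteq Y$ whose query is consistent with $Y$, and Eq. (1) at $Z$ implies Eq. (1) at $Y$.

### B.3 Proof of Theorem 1

*(a)* We first recall why $\mathrm{NCTD}(\{0,1\}^{2k})=k$ [3]. On two instances, assign the keys $(x_1,0),(x_2,1),(x_1,1),(x_2,0)$ to $00,01,11,10$, respectively. This map is non-clashing, and so is its $k$-fold product. Conversely, if two hypotheses differ only at $x$, then $x$ occurs in one of their keys. Counting the edges of the cube, every non-clashing map satisfies

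$$\sum_h|T(h)|\ge k4^k.\tag{3}$$

Now fix a collusion-free learner and $q\in\ell(\emptyset)$. For $h\ne q$, let $T(h)$ be the final sample of a run with target $h$, first query $q$, and an optimal teacher. Put $T(q)=\emptyset$. As in Appendix B.2, hypotheses other than $q$ do not clash. None clashes with $q$, because its key contains a counterexample to $q$. Only $4^k-1$ keys are nonempty, so Eq. (3) forces one of them to have size greater than $k$.

*(b)* Let all keys have size at most 1, and choose $q\in\mathcal H$ to maximize the number of hypotheses for which it is useful. On a version space $V$, let the learner output:

- $\{q\}$ if $q\in V$;
- $\{g\}$ if $q\notin V$ and $V$ certifies $g$;
- all of $V$ otherwise.

This learner is collusion-free by Lemma 1.

Consider a target $h\ne q$. If $q$ is useful for $h$, the teacher gives $T(h)$ and is done. Otherwise $h$ is useful for $q$, whereas $q$ is not useful for itself. By the choice of $q$, there is a $g$ whose key is violated by $q$ but not by $h$. The teacher gives $T(g)$, which excludes $q$ and certifies $g$. The next query is $g\neq h$, which is useful for $h$ by Lemma 1. The teacher then gives $T(h)$. □

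## C The Query Complexity of Decisive Learners (Section 4)

### C.1 Proof of Theorem 2

*The class.* Take a uniformly random tournament on $\mathcal X=\{1,\dots,n\}$. Set $h_i(x)=1$ if $x=i$ or $i\to x$, and $h_i(x)=0$ otherwise. These hypotheses are distinct, and $T(h_i)=\{(i,1)\}$ is non-clashing. With probability tending to 1, the class has the following two properties.

(i) *Every nonempty set of at most three hypotheses is a version space.* For distinct $a,b,c,d$, each of the other $n-4$ instances independently has probability $1/16$ of being positive for $h_a,h_b,h_c$ and negative for $h_d$. Except with probability $n^4(15/16)^{n-4}$, such an instance always exists. The common positive examples of at most three hypotheses then exclude all other hypotheses.

(ii) *No hypothesis is singled out by $m=\lfloor\log_2n-2\log_2\log_2n\rfloor-1$ examples.* Fix $i$ and a set $Y$ of $m$ instances. Given $h_i|_Y$, the hypotheses $h_j$ with $j\notin Y\cup\{i\}$ independently agree with it on $Y$ with probability $2^{-m}$. For large $n$, the probability that none does is at most

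$$\exp\big(-(n-m-1)2^{-m}\big)\le\exp(-\log_2^2n).$$

There are at most $n^{m+1}\le\exp(\ln2\cdot\log_2^2n)$ choices of $(i,Y)$, so a union bound applies.

*The learner.* Fix a class with both properties and a decisive collusion-free learner. By Appendix B.2, it selects a hypothesis $c(V)$ from each version space $V$. By Eq. (1), $c(V')=c(V)$ whenever $V'$ is a version space with $c(V)\in V'\subseteq V$.

Write $g\prec h$ if $c(\{g,h\})=g$. By (i), this is defined for all pairs, and $c(V)$ precedes every other member of $V$. Applied to triples, this shows that $\prec$ has no 3-cycle and is therefore a linear order. Its last element $h$ is selected only when $V=\{h\}$. By (ii), teaching $h$ takes at least $m+1$ counterexamples. □

### C.2 Proof of Theorem 3

Fix an optimal non-clashing map $T$. We identify hypotheses with their sets of positive instances. Start with the domain $X_0=\mathcal X\times\{0,1\}$ and represent $h\in\mathcal H$ by $\{(x,h(x)):x\in\mathcal X\}$. This adds the negation of each instance and turns $T(h)$ into a subset of $h$. Call these hypotheses *original*. For a nonempty family $V$, put $P(V)=X_0\cap\bigcap V$.

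*Adding helpers.* There is one stage for each $P\subseteq X_0$, in order of non-increasing size. At the start of stage $P$, list all families $V$ of existing hypotheses with $|V|\ge2$ and $P(V)=P$. For each listed $V$ in turn:

1. Choose an existing instance $x$ on which $V$ is not constant.
2. Add instances $p_V,p'_V$, equal to $x$ and to its negation, respectively, on all existing hypotheses.
3. Add the *helper* $u_V=(\bigcap V)\cup\{p_V,p'_V\}$.

The result $\mathcal H'$ is a finite extension of $\mathcal H$. It has the following properties.

(i) *Only $u_V$ contains both $p_V$ and $p'_V$.* Earlier hypotheses contain exactly one of them. A later helper $u_W$ contains both only if all members of $W$ do, which is impossible by induction since $|W|\ge2$.

(ii) *The helper $u_V$ agrees with $V$ wherever $V$ is constant.* This holds at its creation, since $V$ is not constant on $p_V$ or $p'_V$. It persists because, on $V\cup\{u_V\}$, each later instance copies or negates an earlier one.

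(iii) *Every version space $V$ of $\mathcal H'$ with $|V|\ge2$ contains a helper $u$ with $u\cap X_0=P(V)$.* Suppose not. Then every helper $u\in V$ has $u\cap X_0\supsetneq P(V)$, so all of $V$ existed before stage $P(V)$. Hence $V$ was listed in that stage. By (ii), $u_V$ is consistent with any sample defining $V$, so $u_V\in V$. Since $u_V\cap X_0=P(V)$, this is a contradiction.

*The learner.* Order the helpers arbitrarily. If a version space $V$ contains an original $h$ with $T(h)\subseteq P(V)$, select $h$. It is unique because $T$ is non-clashing. Otherwise select the first helper $u\in V$ with $u\cap X_0=P(V)$. Such a helper exists by (iii) if $|V|\ge2$. If $|V|=1$, the only member of $V$ is not original, and it qualifies.

To check Eq. (1), let $V'\subseteq V$ be a version space containing the selected hypothesis. If this is an original $h$, then $T(h)\subseteq P(V)\subseteq P(V')$, and $h$ is selected again. If it is a helper $u$, then

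$$P(V)\subseteq P(V')\subseteq u\cap X_0=P(V).$$

No original hypothesis has become eligible, and $u$ is still the first eligible helper.

An original $h$ is selected after the positive examples $T(h)$. A helper $u_V$ is selected after the positive examples $p_V,p'_V$, by (i). Proposition 1 gives the bound. For the last claim of the theorem, extend the classes of Theorem 2, whose RTD is unbounded by Proposition 1. □

## D The Query Complexity of Learners with Ties (Section 5)

Throughout, $T$ is a non-clashing map with keys of size at most $k=\mathrm{NCTD}(\mathcal H)\ge1$.

### D.1 Three Lemmas on Idle Queries

The first lemma is a form of Tuza's set-pair inequality [18]. We include its standard proof.

**Lemma 2.** *For every $q\in\mathcal H$ and $0<p<1$,*

$$\sum_{h:\ q\text{ is idle for }h}p^{|q\triangle h|}\le(1-p)^{-k}.$$

*Proof.* Include each instance in a random set $Y$ independently with probability $p$. For $h$ in the sum, let $E_h$ be the event that $Y$ contains $q\triangle h$ and avoids the instances of $T(h)$. These two sets are disjoint, so $\Pr[E_h]\ge p^{|q\triangle h|}(1-p)^k$. If $E_g$ and $E_h$ both occur, then $g$ agrees with $q$, and hence with $h$, on the instances of $T(h)$. Symmetrically, $h$ is consistent with $T(g)$, so $g=h$. The events are therefore disjoint. □

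**Lemma 3.** *Let $V$ be a version space that certifies nothing. There is a distribution over two-element subsets of $V$ such that, for each $h\in V$, with probability at least $1/8$ neither element is idle for $h$.*

*Proof.* Let $\emptyset\ne U\subseteq V$. If $q,h$ are drawn independently from the same distribution on $U$, then $q$ is idle for $h$ with probability at most $1/2$. By the minimax theorem, there is a distribution $\pi_U$ on $U$ with

$$\Pr_{q\sim\pi_U}[q\text{ is idle for }h]\le\tfrac12\quad\text{for all }h\in U.\tag{4}$$

Draw $q\sim\pi_V$. With probability $1/2$, draw $q'\sim\pi_{V\setminus\{q\}}$. Otherwise let $q'\in V$ be useful for $q$, using Lemma 1.

Fix $h\in V$. With probability at least $1/2$, $q$ is not idle for $h$. Given such a $q$, the probability that $q'$ is not idle for $h$ is at least $1/2$ if $q=h$, and at least $1/4$ if $q\ne h$. □

**Remark 2.** Consider the learner in $\Sigma^{\mathrm{CF}}_{\mathrm{gvs}}$ that outputs the certified hypothesis if there is one, and all of $V$ otherwise. If its ties are broken according to $\pi_V$, each round hits the target or allows a key step with probability at least $1/2$. It therefore needs at most $2k$ counterexamples in expectation.

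For distinct $q,q'$, let $n_h(q,q')\in\{0,1,2\}$ be the least number of examples consistent with $h$ needed to refute those among $q,q'$ that are idle for $h$.

**Lemma 4.** *Let $V$ be a version space that certifies nothing, and let $w$ be a probability distribution on $V$. There are distinct $q,q'\in V$ with*

$$\mathrm{cost}(q,q'):=\sum_{h\in V}w(h)\,n_h(q,q')\le1-\tfrac1{336}.$$

*Proof.* Put $b(q)=w(\{h:q\text{ is idle for }h\})$ and $\gamma=\sum_hw(h)^2$. Then $\mathrm{cost}(q,q')\le b(q)+b(q')$.

*Concentrated weights.* Let $q_1,q_2\in V$ have the two smallest values $b_1\le b_2$ of $b$, and put $a=w(q_1)$. Since idleness is irreflexive and never mutual,

$$ab_1+(1-a)b_2\le\sum_qw(q)b(q)\le\tfrac{1-\gamma}2.\tag{5}$$

There are three cases.

- If $a\ge3/5$, pair $q_1$ with a member of $V$ useful for it. The cost is at most $2(1-a)\le4/5$.
- If $1/2<a<3/5$, Eq. (5) and $\gamma\ge a^2$ give $b_1+b_2\le(1+a)/2\le4/5$.
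- If $a\le1/2$, Eq. (5) gives $b_1+b_2\le1-\gamma$.

We may therefore assume $\gamma<1/336$.

*Diffuse weights.* Call a pair *neutral* if neither member is idle for the other; this includes equal members. Call $(h;q,q')$ *saving* if $q\ne q'$, both are idle for $h$, and $q(x)=q'(x)\ne h(x)$ for some $x$. For a saving triple, $n_h(q,q')=1$ although both queries are idle.

We claim that any list of eight hypotheses contains a neutral pair or a saving triple. If no pair is neutral, the eight are distinct and idleness is a tournament on them. Some $f$ has at least four hypotheses idle for it. Among these four, some $g$ has two others $q,q'$ idle for it. Choose $x\in f\triangle g$. If $q(x)=g(x)$, then $(f;g,q)$ is saving, and likewise for $q'$. Otherwise $q(x)=q'(x)\ne g(x)$, and $(g;q,q')$ is saving.

For independent draws from $w$, let $\nu$ be the probability of a neutral pair and $\tau$ that of a saving triple. A union bound over eight draws gives $28\nu+168\tau\ge1$, so $\nu+\tau\ge1/168$. Hence

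$$\mathbb E_{q,q'\sim w}\big[\mathbf 1_{q\ne q'}\,\mathrm{cost}(q,q')\big]\le2\,\mathbb E[b(q)]-\tau=1-\nu-\tau\le1-\tfrac1{168}.$$

Since $\Pr[q\ne q']=1-\gamma>335/336$, some distinct pair has cost at most $334/335$. □

### D.2 Proof of Theorem 4

The lower bound is part of Proposition 1. For the upper bound, set $\ell(Z)=\{g\}$ whenever $Z$ certifies $g$. At every other sample, $\ell(Z)$ will consist of exactly two members of $\mathcal H(Z)$. By Lemma 1, any such learner is collusion-free.

Call $|Z|$ the *level* of $Z$. Each round raises the level by one. We define the pairs and the teacher's strategy in two phases.

**Phase 1: levels below $2k$.** At even levels, fix the pairs arbitrarily. Put $R=240k$. Call $(Z,q,h)$ a *far triple* if $|Z|<2k$ is even, $q\in\ell(Z)$, $h\in\mathcal H(Z)$, $q$ is idle for $h$, and $|q\triangle h|\ge R$.

*Claim. The pairs at odd levels below $2k$ can be chosen so that, for every far triple, there is an $x\in q\triangle h$ such that $\ell(Z\cup\{(x,h(x))\})$ contains no hypothesis idle for $h$.*

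We use the Lovász local lemma in the following form [19]. Suppose finitely many events are determined by independent variables, and write $E\sim E'$ when distinct events share a variable. If there are $y_E\in[0,1)$ with $\Pr[E]\le y_E\prod_{E'\sim E}(1-y_{E'})$ for every $E$, then some outcome avoids all the events.

Draw the odd-level pairs independently according to Lemma 3. Let $E$ be the event that the claim fails for a given far triple, and put $r=|q\triangle h|$. This event depends on the outputs at $r$ distinct samples. A certifying sample has no idle output, so $\Pr[E]\le(7/8)^r$. Set $y_E=(15/16)^r$.

Fix an odd-level sample $Z'$. An event depending on its output comes from one of at most $2k$ samples $Z$, obtained by deleting one example, and from one of at most two queries $q\in\ell(Z)$. Since $\frac{15}{16}=\frac{30}{31}\cdot\frac{31}{32}$, Lemma 2 with $p=31/32$ gives

$$\sum_{E\text{ depending on }Z'}y_E\le4k\left(\tfrac{30}{31}\right)^{R}32^k\le4k\,e^{-240k/31}\,32^k\le\tfrac1{15}.$$

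Grouping the neighbors of $E$ by its $r$ samples, we obtain

$$y_E\prod_{E'\sim E}(1-y_{E'})\ge\left(\tfrac{15}{16}\right)^r\left(\tfrac{14}{15}\right)^r=\left(\tfrac78\right)^r.$$

This proves the claim. Fix such a choice of pairs.

The teacher for a target $h$ plays Phase 1 in $k$ blocks of two rounds. Suppose a block starts at $Z$ with query $q\ne h$.

1. If $q$ is useful for $h$, the teacher makes a key step and answers the next query arbitrarily.
2. If $(Z,q,h)$ is far, the teacher gives the counterexample from the claim. Unless the run ends, the next query is useful, and the teacher makes a key step.
3. Otherwise, the teacher answers arbitrarily for the rest of Phase 1.

For $Z$ of even level below $2k$, say that $h\in\mathcal H(Z)$ is *marked at $Z$* if some $q\in\ell(Z)$ is idle for $h$ and $|q\triangle h|<R$. By Lemma 2 with $p=1/2$,

$$\#\{h:h\text{ is marked at }Z\}\le2^{1+k+R}.\tag{6}$$

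If case 3 never occurs, every block contains a key step, and the run ends by level $2k$. Thus, if the run is unfinished at a sample of level $2k$, its target is marked at a subset of that sample.

**Phase 2: levels from $2k$ on.** We define weights $w_Z(h)\ge0$ for $h\in\mathcal H(Z)$, together with the pairs and the teacher's answers, one level at a time. The definition covers all samples and all targets at once, so the learner needs to know neither the target nor the order of the examples.

At level $2k$, set $w_Z(h)=1$ if $h$ is marked at some subset of $Z$, and $w_Z(h)=0$ otherwise. Write $W_Z=\sum_hw_Z(h)$.

Given $w_Z$ at a sample that certifies nothing, choose $\ell(Z)$ by applying Lemma 4 to $w_Z/W_Z$. If $W_Z=0$, choose any pair. Then, at every $Z$ of this level and for each $h\in\mathcal H(Z)$, fix the teacher's answers and pass weight to the next level as follows, with $\beta=1344$.

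- Each query useful for $h$ is answered by a key step $z$. It sends weight $w_Z(h)/\beta$ to $(Z\cup\{z\},h)$.
- The queries idle for $h$ are answered with as few distinct counterexamples as possible. Each of these counterexamples $z$ sends weight $w_Z(h)$ to $(Z\cup\{z\},h)$.

At the next level, $w_{Z'}(h)$ is the total weight received by $(Z',h)$. The total weight sent from $Z$ is at most

$$\left(1-\tfrac1{336}+\tfrac2\beta\right)W_Z=\left(1-\tfrac1{672}\right)W_Z.\tag{7}$$

This follows from Lemma 4 when $Z$ certifies nothing, and from the absence of idle queries otherwise.

**Length of a run.** Suppose that a run with target $h$ reaches a sample $Z^*$ of level $m>2k$. Its weight at level $2k$ is 1. Along the run, this weight is passed on undiminished except at key steps, of which there are at most $k$. Hence $W_{Z^*}\ge\beta^{-k}$.

We count only the weight on subsets of $Z^*$. For $2k\le j\le m$, put

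$$\Phi_j=\sum_{Z\subseteq Z^*,\ |Z|=j}W_Z.$$

A sample receives weight only from its own subsets, so Eq. (7) gives $\Phi_{j+1}\le e^{-1/672}\Phi_j$. Write $s=m/(2k)$. By Eq. (6),

$$\Phi_{2k}\le\binom m{2k}2^{2k}\,2^{1+k+R}\le(es)^{2k}\,2^{244k}.$$

Therefore

$$\beta^{-k}\le\Phi_m\le e^{-k(s-1)/336}(es)^{2k}\,2^{244k}.$$

Taking logarithms and dividing by $k$ yields $(s-1)/336\le179+2\ln s$, which implies $s<10^5$. Every run thus uses fewer than $2\cdot10^5\,k$ counterexamples, however the ties are broken. □
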